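\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage{amsmath,amssymb}
\newcommand{\Ot}{\tilde{O}}
\newcommand{\occ}{\mathit{occ}}

\begin{document}
\mainmatter
\title{Indexing Many Interleavings of a Text at Once\\ for Long Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Given a text of length $n$, its $k$-interleaved suffix tree finds the
occurrences of a query whose characters lie $k$ positions apart. We ask whether
indexing $\kappa$ such strides must cost $\kappa$ times as much as indexing one.
For queries of length $m\ge\ell$ we construct a Monte Carlo index of any $\kappa$
strides in $\Ot(n+n\kappa/\sqrt{\ell})$ time, although the interleaved texts have
$n\kappa$ characters. It takes $\Ot(n\kappa/\ell)$ words besides the text and
reports $\occ$ occurrences in $O(m\lg n+\occ)$ time. Hence the equidistant
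occurrences of a pattern can be counted in randomized $\Ot(n+n^2/m^{3/2})$ time,
where the previous bound was $O(\min\{n^2/m,\,n^2/\lg n\})$. We also list all
$m$-cadences in deterministic $\Ot(n+n^2/m^3)$ time. Finally we show that on a
pointer machine our query time requires $\Omega(n\kappa/\ell)$ space, for
polynomial alphabets, $\lg^2 n\le\ell\le n^{1/2-\varepsilon}$ and strides up to
$n/(4\ell)$.
\keywords{interleaved suffix tree, equidistant subsequence, text index}
\end{abstract}

\section{Introduction}

A pattern occurs in a text with \emph{stride} $k$ if it can be read by taking
every $k$-th character from some position on. Such occurrences run vertically
when the text is folded into lines of width $k$. There are two ways to find them.
We can split the text into its $k$ interleaved subsequences and scan these, or we
can index the subsequences in advance. Either way, each stride takes its own pass
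over the text.

The index for stride $k$ is the $k$-interleaved suffix tree of Jekovec and
Brodnik \cite{JB}. They keep the trees for $k=1,2,4,\ldots,p$, in $O(n\lg p)$
space, in order to divide an ordinary query among $p$ processors. Later parallel
indexes answer ordinary queries in linear space \cite{CF,FKK}, but do not support
strides. Funakoshi et al.\ \cite{FNIBTS} studied the search over all strides under
the name \emph{equidistant subsequence matching}. They count the occurrences of a
pattern of length $m$ in $O(\min\{n^2/m,\,n^2/\lg n\})$ time, where the first term
is one scan per stride. An interleaved subsequence consisting of exactly $m$
characters, all equal, is an \emph{$m$-cadence} \cite{AAGL}. Over a constant
alphabet these can be counted in $O(\min\{n^2/m,\,(n^2/m^2+mn)/\lg n\})$ time
\cite{FNIBTS}. For $m=3$ convolution gives faster algorithms \cite{FNIBTS,FP}. For
general $m$ we know of no better bounds. If all queries have length at least
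$\ell$, an index can be restricted to a sample of locally consistent anchors
\cite{ALP,KK,LP}. For $\kappa$ strides this reduces the space to
$\Ot(n\kappa/\ell)$, but the construction still processes $n\kappa$ characters.
(Throughout, $\Ot$ hides powers of $\lg n$.)

All the interleavings are rearrangements of one text. In this paper we ask whether
their indexes can share any cost. For long queries they can share construction
time: up to logarithmic factors, any $\sqrt{\ell}$ strides can be indexed in the
time needed to read the text once. On a pointer machine they cannot share space.
We prove the following.
\begin{enumerate}
\item All $m$-cadences can be listed deterministically in $\Ot(n+n^2/m^3)$ time.
For $m\le n^{1/3}$ this matches the worst-case output size up to logarithmic
factors (Theorem~\ref{thm:cadence}).
\item For any $\kappa$ strides and queries of length $m\ge\ell$, a Monte Carlo
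algorithm constructs in $\Ot(n+n\kappa/\sqrt{\ell})$ time an index of
$\Ot(n\kappa/\ell)$ words, besides the text, with query time $O(m\lg n+\occ)$
(Theorem~\ref{thm:index}). The new part is the construction time.
\item Equidistant occurrences can be counted in Monte Carlo time
$\Ot(n+n^2/m^{3/2})$ (Corollary~\ref{cor:match}). This is a polynomial improvement
for $n^{\varepsilon}\le m\le n^{1-\varepsilon}$, and is near-linear for
$m\ge n^{2/3}$.
\item On a pointer machine the space in item 2 is optimal for its query time up to
logarithmic factors, for polynomial alphabets,
$\lg^2n\le\ell\le n^{1/2-\varepsilon}$ and every set of strides up to $n/(4\ell)$.
In the same model the $O(n\lg p)$ space of \cite{JB} is optimal for reporting with
strides $1,2,4,\ldots,p\le n/2$ (Theorem~\ref{thm:lower}).
\end{enumerate}

The upper bounds have two ingredients. One polynomial remainder contains the
fingerprints of all $k$-interleaved subsequences of a string, and many remainders
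can be computed together. This gives the fingerprints of blocks of length about
$\sqrt{\ell}$ in all the interleavings. We then compute consistent anchors from
these fingerprints, reading only $\Ot(\sqrt{\ell})$ characters per $\ell$
positions. Jin and Nogler \cite{JN} obtain anchors at a similar square-root cost
by quantum search, whereas our algorithm is classical.

\section{Notation and Preliminaries}

The text $T$ has length $n$ and the query $Q$ has length $m\ge2$. Their characters
are positive integers bounded by $n^{O(1)}$, and $0$ serves as a delimiter.
Positions start at $0$, and $X[a,b)$ is the \emph{fragment} $X[a]\cdots X[b-1]$.
Algorithms run on a RAM with words of $\Theta(\lg n)$ bits. High probability means
at least $1-n^{-c}$ for any chosen constant $c$.

\subsection{Strides and Periods}

The \emph{$k$-interleaved subsequences} of $X$ are the strings
$X_i=X[i]X[i+k]X[i+2k]\cdots$ for $0\le i<k$. The query \emph{occurs at $i$ with
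stride $k$} if $Q[j]=T[i+jk]$ for all $0\le j<m$.

A string $X$ has period $\pi\ge1$ if $X[i]=X[i+\pi]$ wherever both sides exist.
The smallest period can be computed in linear time \cite{KMP}.

\begin{property}\label{prop:period}
If $X$ has smallest period $\pi$, then so does every fragment of $X$ of length at
least $2\pi$.
\end{property}
Indeed, the smallest period of the fragment divides $\pi$ by the theorem of Fine
and Wilf \cite{FW}, and is therefore a period of $X$.

\subsection{Fingerprints and Remainders}\label{sec:fp}

Fix a modulus $P=n^{O(1)}$ and a residue $r$. We view a string $X$ as the
polynomial $X(z)=\sum_jX[j]z^j$ over $\mathbb{Z}/P\mathbb{Z}$. Its
\emph{fingerprint} \cite{KR} is $\varphi(X)=X(r)$. If $P$ is a prime larger than
all characters and $r\ne0$ is random, two different strings of length $L$ have the
same fingerprint with probability at most $L/(P-1)$.

We use the \emph{remainder tree} \cite{BM}, \cite[Ch.~8--10]{GG}. Given a
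polynomial of degree less than $d$ and monic polynomials of positive degrees that
sum to $D$, it computes all the remainders in $\Ot(d+D)$ time. Neither must the
moduli be coprime nor $P$ be prime.

\subsection{Dictionaries and Range Trees}

Static dictionaries with linear space and constant worst-case lookup time are
provided by perfect hashing \cite{FKS}. A \emph{layered range tree}
\cite[Ch.~5]{BCKO} stores $t$ points of the plane in $O(t\lg t)$ space and is built
in $O(t\lg t)$ time. It counts the points in an axis-parallel rectangle, or returns
one of them, in $O(\lg t)$ time. It reports them all by following
$O(\lg t+\occ)$ pointers.

\section{Fingerprints of Interleaved Strings}

We first show that interleaved subsequences can be fingerprinted in time
near-linear in the text length plus their number, regardless of their total length.

\begin{lemma}\label{lem:fold}
Consider a list of triples $(k,a,b)$ with $1\le k\le n$ and $0\le a<b\le n$, and let
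$D=n^{O(1)}$ be the sum of $k$ over the list. In $\Ot(n+D)$ time we can compute, for
every triple, the fingerprints of all $k$-interleaved subsequences of $T[a,b)$.
\end{lemma}
\begin{proof}
We have $z^{i+jk}\equiv r^jz^i \pmod{z^k-r}$. So for every string $X$,
\[
X(z)\bmod(z^k-r)=\sum_{i=0}^{k-1}\varphi(X_i)\,z^i ,
\]
and it suffices to compute this remainder for $X=T[a,b)$.

Split each $[a,b)$ into $O(\lg n)$ dyadic intervals and assign the modulus $z^k-r$
to each of them. For each dyadic interval $[u,v)$, one remainder tree reduces the
polynomial of $T[u,v)$ by all the moduli assigned to it. The dyadic intervals have
total length $O(n\lg n)$, and the assigned moduli have total degree $O(D\lg n)$.
This step thus takes $\Ot(n+D)$ time.

The remainder for $(k,a,b)$ is the sum of the remainders of its intervals $[u,v)$,
each multiplied by $z^{u-a}$. Modulo $z^k-r$ this multiplication rotates the
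coefficients and scales them by two consecutive powers of $r$, which takes
$O(k+\lg n)$ time. \qed
\end{proof}

\subsection{Cadences}

An $m$-cadence is a pair $(i,k)$ with $0\le i<k$ and $i+(m-1)k<n\le i+mk$ such that
$T[i]=T[i+k]=\cdots=T[i+(m-1)k]$. Its stride satisfies $n/(m+1)<k<n/(m-1)$.

We apply Lemma~\ref{lem:fold} to the triples $(k,0,n)$ for these strides, once with
$T$ and once with every character of $T$ squared. We take $r=1$ and $P$ larger than
the sum of all the squares. This gives the exact sum and sum of squares of every
subsequence. Numbers $x_1,\ldots,x_m$ are all equal if and only if
$m\sum x_j^2=(\sum x_j)^2$, so each pair $(i,k)$ is now tested in constant time.

\paragraph{Time Complexity.}
There are $O(1+n/m^2)$ strides, each of size $O(n/m)$, so $D=O(n/m+n^2/m^3)$. For
comparison, let all characters of $T$ be equal. Each stride with
$n/(m+\frac12)\le k\le n/m$ then has $(m+1)k-n\ge k/2$ cadences of length $m$. For
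$m\le n^{1/3}$ this makes $\Omega(n^2/m^3)$ in total.

\begin{theorem}\label{thm:cadence}
All $m$-cadences of $T$ can be listed in deterministic $\Ot(n+n^2/m^3)$ time. For
$2\le m\le n^{1/3}$ this is worst-case optimal up to logarithmic factors.
\end{theorem}

\subsection{The Stride Text}

From now on, fix $2\le\ell\le n$ and a set $K$ of $\kappa$ strides. We assume
$(\ell-1)k<n$ for all $k\in K$, since a query of length at least $\ell$ cannot occur
with a larger stride. Let $h=\lfloor\sqrt{\ell}\rfloor$, so that $hk<n$.

For $k\in K$, pad each $k$-interleaved subsequence of $T$ with delimiters to length
$h(\lceil n/(hk)\rceil+1)$. Every subsequence receives at least one delimiter, and
their concatenation has length at most $n+2hk<3n$. Pad it further to length
$h\lceil3n/h\rceil$ and call the result $S_k$. The \emph{stride text} $S$ is the
concatenation of all $S_k$, and has length $N=\Theta(n\kappa)$. Apart from the
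padding it is the split text of \cite{FNIBTS}.

We do not store $S$, because each of its characters can be fetched from $T$ in
constant time. The ordinary occurrences of $Q$ in $S_k$ correspond one-to-one to its
occurrences in $T$ with stride $k$, and each is translated in constant time.

We choose a sufficiently large prime $P=n^{O(1)}$ and a random $r\ne0$. With
probability at least $1-N^4/(P-1)$, fragments of $S$ of equal length have equal
fingerprints only if they are equal strings. We assume this event from here on. A
fragment $S[x,y)$ is \emph{aligned} if $h$ divides $x$ and $y$. An \emph{extension
query} asks for the length of the longest common prefix of two suffixes of $S$, or
of the longest common suffix of two prefixes.

\begin{lemma}\label{lem:prim}
After $\Ot(n+N/h)$ preprocessing time we can
\begin{enumerate}
\item[(a)] fingerprint an aligned fragment in $\Ot(1)$ time,
\item[(b)] fingerprint an arbitrary fragment $S[x,y)$, together with all its shifts
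$S[x+d,y+d)$ for $0\le d<h$ that lie in $S$, in $\Ot(h)$ time,
\item[(c)] answer an extension query in $\Ot(h)$ time.
\end{enumerate}
\end{lemma}
\begin{proof}
For each $k\in K$, cut $T$ into pieces of length $hk$, the last possibly shorter. An
aligned fragment of $S_k$ of length $h$ either consists of zeros, or is a
$k$-interleaved subsequence of one piece, possibly followed by zeros. Trailing zeros
do not change a fingerprint. There are at most $2n/(hk)$ pieces for stride $k$, so
Lemma~\ref{lem:fold} yields all these fingerprints with $D\le2n\kappa/h$.

From them we tabulate $\varphi(S[0,x))$ for all multiples $x$ of $h$. The identity
$\varphi(S[x,y))=r^{-x}(\varphi(S[0,y))-\varphi(S[0,x)))$ gives (a). For (b) we read
fewer than $h$ characters at each end, and then slide the fragment at constant cost
per shift. Binary search with (b) gives (c). \qed
\end{proof}

\section{An Index for Many Strides}\label{sec:index}

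We want a small set of positions of $S$, the \emph{anchors}, such that a query can
name one offset at which all its occurrences have an anchor. As usual
\cite{KK}, periodic regions need separate treatment. Let
\[
R=\lceil\lg N\rceil+1,\qquad
g=h\left\lfloor\frac{\ell}{7h(2R+1)}\right\rfloor,\qquad s=(2R+1)g .
\]
If $g=0$, then $\ell=O(\lg^2n)$, and the suffix arrays \cite{MM} of $S$ and of each
$S_k$ already meet the bounds of Theorem~\ref{thm:index}. So let $g>0$. Then $h$
divides $g$ and $s$, and $\ell/14\le s\le\ell/7$. In particular $s=\Theta(h^2)$.

\subsection{Runs}

We call a string of length at least $3s$ \emph{periodic} if its smallest period is
at most $s$. The \emph{run} of a periodic fragment is its maximal extension, in both
directions, with that period. A \emph{window} is a fragment $W(x)=S[x,x+3s)$ where
$s$ divides $x$.

\begin{lemma}\label{lem:runs}
All periodic windows and their runs can be found in $\Ot(N/h)$ time.
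\end{lemma}
\begin{proof}
Let $X=W(x)$. Each $\pi\in\{1,\ldots,s\}$ has a unique form $\pi=jh-d$ with
$1\le j\le s/h$ and $0\le d<h$, as in a difference cover \cite{BK}. Call $\pi$ a
\emph{candidate} if
\[
X[d,d+2s)=X[jh,jh+2s).
\]
The left sides are $h$ shifts of one fragment. The right sides are $s/h=O(h)$ aligned
fragments. We fingerprint them by Lemma~\ref{lem:prim} and sort the fingerprints.
Pairing the smallest $j$ with the largest $d$ in each class of equal fingerprints, we
find the smallest candidate in $\Ot(h)$ time.

Suppose $X$ has smallest period $\pi^*\le s$. Then $\pi^*$ is a candidate. Every
candidate $\pi$ is a period of $X[d,d+\pi+2s)$, so $\pi\ge\pi^*$ by
Property~\ref{prop:period}. It therefore suffices to test the smallest candidate
$\pi$, if there is one. Two extension queries at positions $x$ and $x+\pi$ decide
whether $X$ has period $\pi$, and give the ends of its run. There are at most $N/s$
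windows, so the total time is $\Ot(hN/s)=\Ot(N/h)$. \qed
\end{proof}

\subsection{Markers}

A \emph{seed} is a multiple $x$ of $s$ with $s\le x\le N-5s$ for which $S[x,x+4s)$ is
not periodic. That fragment is periodic exactly when $W(x)$ is periodic and its run
covers the fragment, so Lemma~\ref{lem:runs} identifies the seeds. Around each seed
we consider the nested fragments
\[
V_j(x)=S[x-jg,\;x+4s+jg),\qquad 0\le j\le2R+1 .
\]
The largest is $S[x-s,x+5s)$.

Algorithm~\ref{alg:markers} chooses some of these strings as \emph{markers} and finds
all their occurrences. Its selection probability doubles in every round, a schedule
known from independent set algorithms \cite{AABHBB}. The difficulty is that an aligned
fingerprint does not see the ends of a marker. Many markers could match at one place
except for their ends, and each would cost $\Ot(h)$ to check. To prevent this we let
the markers grow from round to round. Once a seed is selected, its marker then
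eliminates all seeds that could compete with it in the next round.

\begin{algorithm}[htb]
\KwIn{stride text $S$ and its seeds, all of them active}
\For{$t=1,\ldots,R$}{
  $\lambda\leftarrow4s+4tg$

  select each active seed independently with probability $2^{t-R}$

  declare $V_{2t}(x)$ a marker for each selected seed $x$

  \ForEach{selected $x$, $0\le d<h$ and multiple $c$ of $h$ with
  $V_{2t}(x)[d,d+\lambda-h)=S[c,c+\lambda-h)$}{
    \If{$V_{2t}(x)$ occurs in $S$ at position $c-d$}{
      record this occurrence

      deactivate every seed $x'$ whose fragment $V_{2t+1}(x')$ contains it
    }
  }
}
\caption{Choosing the markers.}
\label{alg:markers}
\end{algorithm}

We call a triple $(x,d,c)$ of the inner loop a \emph{proposal}.

\begin{lemma}\label{lem:cover}
Algorithm~\ref{alg:markers} records every occurrence of a marker in the round in which
the marker is chosen. At the end, $S[x-s,x+5s)$ contains a marker for every seed $x$.
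\end{lemma}
\begin{proof}
The marker $V_{2t}(x)$ has length $\lambda$. An occurrence at $y$ gives the proposal
with $c=h\lceil y/h\rceil$ and $d=c-y$, and is recorded. A seed $x$ is deactivated only
if some $V_j(x)$ contains a marker. A seed that is still active in round $R$ is
selected. \qed
\end{proof}

\begin{lemma}\label{lem:sparse}
The expected number of proposals in each round is at most $\lceil N/g\rceil$.
\end{lemma}
\begin{proof}
Fix a round $t$. Since $h\le g$, the fragment $V_{2t}(x)[d,d+\lambda-h)$ contains
$V_{2t}(x)[g,\lambda-g)=V_{2t-1}(x)$. So a proposal $(x,d,c)$ gives an occurrence of
$V_{2t-1}(x)$ at position $c-d+g$. This position determines $c$ and $d$.

Fix an interval $I$ of at most $g$ positions. Let $U$ be the set of all seeds $x$ such
that $V_{2t-1}(x)$ occurs at a position in $I$. This set does not depend on the
selections. Each $x\in U$ has only one such position, since otherwise $V_{2t-1}(x)$,
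and hence $V_0(x)$, would have a period smaller than $g\le s$. It is thus enough to show
that, in expectation, at most one seed of $U$ is selected in round $t$. For $t=1$ this
holds because $2^{1-R}\le1/N$.

Let $t>1$. We claim that if some $x\in U$ is selected in round $t-1$, then all of $U$ is
inactive after that round. Take $x'\in U$. Let $V_{2t-1}(x)$ and $V_{2t-1}(x')$ occur at
$y,y'\in I$, and let $L$ be their common length. The marker $V_{2t-2}(x)$ equals
$S[y+g,y+L-g)$. This lies inside $S[y',y'+L)$ because $|y-y'|<g$. The marker is therefore
a substring of $V_{2t-1}(x')$, so it also occurs inside that fragment at the seed $x'$.
By Lemma~\ref{lem:cover}, round $t-1$ records this occurrence and deactivates $x'$. This
proves the claim.

Condition on the rounds before $t-1$. Let $u$ seeds of $U$ be active at the start of
round $t-1$, and put $\rho=2^{t-1-R}$. By the claim, the expected number of seeds of $U$
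selected in round $t$ is at most
\[
(1-\rho)^u\cdot2\rho u\le2\rho u\,e^{-\rho u}\le2/e<1 .
\]
Summing over $\lceil N/g\rceil$ intervals that cover $S$ completes the proof. \qed
\end{proof}

We restart the algorithm as soon as it has made more than $2R\lceil N/g\rceil$ proposals.
By Markov's inequality, one of $O(\lg n)$ attempts finishes with high probability. It
records $O(N\lg^2n/\ell)$ occurrences. Every marker occurs in $S$, so this also bounds the
number of markers.

\subsection{Query}

The anchors are the starting positions of all marker occurrences, together with both ends
$a,b$ of every run $S[a,b)$ from Lemma~\ref{lem:runs}. The index has three parts, of which
the first is the grid of \cite{ALP,LP}.
\begin{enumerate}
\item The anchors $a$ sorted by $S[a,N)$, the anchors sorted by the reversal of $S[0,a)$,
and a range tree on their pairs of ranks.
\item A dictionary of the markers, keyed by length and fingerprint.
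\item A dictionary of the periodic windows, keyed by fingerprint. Each key has a range
tree. For every window $W(x)$ with this key and with run $S[a,b)$, the tree stores $x$ at
the point $(x-a,\,b-x)$.
\end{enumerate}

Let $m\ge\ell\ge7s$. We first assume that $Q$ occurs in $S$. Then its fragments are
fragments of $S$, and all dictionary lookups are exact. There are three cases.

\paragraph{Case 1: $Q$ is periodic.}
Let $\pi$ be its smallest period. For each $0\le j<s$ we look up $Q[j,j+3s)$ in part 3. For
every point with $x-a\ge j$ and $b-x\ge m-j$ we report $x-j$.

An occurrence at $y$ has exactly one such $j$ for which $s$ divides $x=y+j$. The window
$W(x)$ has smallest period $\pi$ by Property~\ref{prop:period}. Its run therefore covers the
occurrence, which is reported once. Conversely, if $x-j$ is reported, then $S[x-j,x-j+m)$ and
$Q$ both have period $\pi$ and agree on $3s$ consecutive positions. So they are equal.

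\paragraph{Case 2: $Q$ is not periodic, but has a periodic fragment of length $4s$.}
Let $Q[e,f)$ be the run of this fragment within $Q$. Then $e>0$ or $f<m$. For any occurrence
$y$, the fragment $S[y+e,y+f)$ contains a window with the same smallest period. The run of
this window starts at $y+e$ if $e>0$, and ends at $y+f$ if $f<m$. We set $j=e$ if $e>0$ and
$j=f$ otherwise. Then $y+j$ is an anchor for every occurrence $y$.

\paragraph{Case 3: $Q$ has no periodic fragment of length $4s$.}
Take an occurrence $y$, and let $x$ be the first multiple of $s$ with $x\ge y+s$. Then
$S[x-s,x+5s)$ lies inside the occurrence, and $x$ is a seed. By Lemma~\ref{lem:cover}, $Q$
contains a marker. We find one by sliding a fingerprint over $Q$ for each of the $R$ marker
lengths. Let it start at offset $j$. Again $y+j$ is an anchor for every occurrence $y$.

\medskip
In Cases 2 and 3 we search for $Q[j,m)$ and for the reversal of $Q[0,j)$ in the two sorted
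lists, by binary search with character comparisons. This gives a rectangle. The occurrences of
$Q$ are exactly the positions $a-j$ for the anchors $a$ in that rectangle.

Finally we drop the assumption that $Q$ occurs. We run the same procedure, but first fetch one
result and compare it with $Q$ character by character. If a needed marker is missing, there is
no result, or the comparison fails, then $Q$ does not occur. Otherwise $Q$ occurs and the
argument above applies.

This index searches all strides of $K$ together. To search a single stride, we also build it on
each $S_k$, reusing the preprocessing of Lemma~\ref{lem:prim}. This changes the total time and
space by a constant factor.

\paragraph{Time Complexity.}
In a round of Algorithm~\ref{alg:markers}, the selected seeds need $\Ot(h)$ time each by
Lemma~\ref{lem:prim}(b). The fragments $S[c,c+\lambda-h)$ are aligned. So all fingerprints of
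the round are computed and sorted in $\Ot(N/h)$ time, after which the proposals are listed in
constant time each. A proposal costs one extension query and concerns $O(1)$ seeds $x'$.
Sorting the anchors takes $\Ot(1)$ extension queries per anchor. There are $\Ot(N/\ell)$
proposals and anchors, so the construction takes $\Ot(n+N/h+hN/\ell)=\Ot(n+N/\sqrt{\ell})$
time.

A query tests for Case 1 in $O(m)$ time. To test for Case 2, it computes the period of each
$Q[is,is+3s)$ and extends the periodic ones character by character. It stops at the first run
of length at least $4s$. Each failure costs $O(s)$, so this also takes $O(m)$ time. The $s$
range queries of Case 1, the marker search and the binary searches each take $O(m\lg n)$ time,
apart from the output.

\paragraph{Space Complexity.}
The table of Lemma~\ref{lem:prim} is discarded after the construction. The range trees hold
$O(N\lg^2n/\ell)$ points and dominate the remaining space. We obtain:

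\begin{theorem}\label{thm:index}
Given $T$, $2\le\ell\le n$ and a set $K$ of $\kappa$ strides, a Monte Carlo algorithm
constructs in $\Ot(n+n\kappa/\sqrt{\ell})$ time an index of $O((n\kappa/\ell)\lg^3n)$ words in
addition to $T$. For a query of length $m\ge\ell$, the index counts the occurrences with one
given stride of $K$, or with all of them, in $O(m\lg n)$ time, and reports them in
$O(m\lg n+\occ)$ time. With high probability the construction succeeds and all queries are
answered correctly.
\end{theorem}

\begin{corollary}\label{cor:match}
The occurrences of $Q$ in $T$ with all strides can be counted, with high probability, in
$\Ot(n+n^2/m^{3/2})$ time and $\Ot(n)$ space. Reporting them takes $O(\occ)$ additional time.
\end{corollary}
\begin{proof}
Set $\ell=m$ and divide the strides $k\le(n-1)/(m-1)$ into $O(1+n/m^{3/2})$ groups of at most
$\lceil\sqrt m\rceil$. Indexing and querying one group takes $\Ot(n)$ time and space. \qed
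\end{proof}

For example, a longest arithmetic progression in a subset of $\{0,\ldots,n-1\}$ can be found
with high probability in $\Ot(n+n^2/L^{3/2})$ time, where $L\ge2$ is its length. We search the
characteristic string for $m$ copies of the membership symbol, replace $m$ by $\lceil m/2\rceil$
starting from $m=n$ until the search succeeds, and finish by binary search. For sets of
$\Omega(n)$ elements, the algorithm of Erickson \cite{E} takes $\Ot(n^2/L)$ time.

\section{Space Lower Bound}

The space in Theorem~\ref{thm:index} is $\kappa$ times the space for one stride. We show that
this factor is necessary, using the pointer machine model and the counting method of Chazelle
\cite{C}.

An index is a rooted directed graph of out-degree at most two, in which each node is labeled by
at most one text position. Its space is the number of nodes. A query $(Q,k)$ starts at the root
and follows edges out of visited nodes. Its time is the number of visited nodes, and all other
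computation is free. To report an occurrence at $i$, it must visit a node labeled by \emph{any}
of the positions $i,i+k,\ldots,i+(m-1)k$.

This freedom makes the model cover sampled indexes. Our index reports each occurrence from an
anchor or a window start inside it. Once its range trees are joined under a balanced binary
tree, it fits the model within the bounds of Theorem~\ref{thm:index}.

\subsection{The Hard Text}

Fix a constant $0<\varepsilon<1/2$ and let $n$ be large. Let $1\le q\le2n^{1/2-\varepsilon}$ be
an integer, and let all strides of $K$ be coprime to $q$ and at most $n/(2q)$. Put
$\sigma=\lceil n^{\varepsilon/4}\rceil$ and $\beta=\lceil40/\varepsilon\rceil$.

Positions divisible by $q$ are \emph{posts}. Each post holds one of $\sigma$ letters, and all
other positions hold a further letter $\#$. A \emph{slot} of stride $k$ is a progression
$qu,qu+k,\ldots,qu+qk$ inside the text. By coprimality its two ends are its only posts, and every
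position lies in at most two slots of stride $k$. Each stride has
$\lceil n/q\rceil-k\ge n/(2q)$ slots.

We use the queries $(a\#^{q-1}b,\,k)$, where $a,b$ are letters of posts and $k\in K$. The
occurrences of such a query are the slots of stride $k$ with end letters $a$ and $b$. A set of
$\beta$ positions \emph{serves} the query if they lie in $\beta$ different occurrences, one
position for each.

\begin{lemma}\label{lem:serve}
The letters can be chosen so that no set of $\beta$ positions serves more than $8\beta^4$
queries.
\end{lemma}
\begin{proof}
A \emph{configuration} consists of positions $v_1,\ldots,v_\beta$ and $\beta$ steps. Each step
names letters $a,b$, a stride $k\in K$, and $\beta$ different slots of stride $k$, the $i$-th of
which contains $v_i$. We require that $qk$ is not the distance between two ends of slots named in
earlier steps. The configuration is \emph{realized} if, in every step, all slots have the end
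letters $a,b$ of that step.

Choose the letters of the posts independently and uniformly. By the requirement, each slot has an
end that no earlier step uses. A post lies in at most two slots of one stride, so each step
prescribes the letters of at least $\beta/2$ new posts. A configuration is thus realized with
probability at most $\sigma^{-\beta^2/2}$. There are at most $n^\beta(n\sigma^22^\beta)^\beta$
configurations. Since $\sigma^{\beta/2}\ge n^5$, the expected number of realized ones is at most
$(n^2\sigma^22^\beta/n^5)^\beta<1$. We fix letters that realize none.

Suppose $v_1,\ldots,v_\beta$ serve more than $8\beta^4$ queries. They serve at most two per
stride, because $v_1$ lies in at most two slots. So these queries have more than $4\beta^4$
different strides. The steps of a configuration use at most $2\beta^2$ posts, which have at most
$4\beta^4$ distances. We can therefore pick $\beta$ served queries, one after another, that meet
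the requirement. They form a realized configuration, a contradiction. \qed
\end{proof}

\subsection{Counting the Nodes}

\begin{lemma}\label{lem:nodes}
For the text of Lemma~\ref{lem:serve}, an index that answers the above queries, of length
$m=q+1$, in time at most $\alpha(mn^\varepsilon+\occ)$ for a constant $\alpha$ has
$\Omega(n\kappa/q)$ nodes.
\end{lemma}
\begin{proof}
Call a query \emph{heavy} if $\occ\ge n/(4q\sigma^2)$. Each stride has $\sigma^2$ queries, so its
heavy queries have at least $n/(4q)$ occurrences in total. As $q^2=O(n^{1-2\varepsilon})$ and
$\sigma^2=O(n^{\varepsilon/2})$, a heavy query has $\occ\ge mn^\varepsilon$. It therefore explores
a tree of at most $2\alpha\cdot\occ$ nodes.

Assign to each occurrence a visited node that reports it. A position lies in at most two
occurrences, so we can keep at least $\occ/2$ occurrences whose nodes have distinct labels. Order
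these nodes by their first appearance in an Euler tour of the tree. Cut this order into at least
$\occ/(4\beta)$ disjoint groups of $\beta$ consecutive nodes. The labels of each group serve the
query.

The tour has at most $4\alpha\cdot\occ$ steps, so at least half of the groups span at most
$\Delta=32\alpha\beta$ steps. Call these groups \emph{tight}. All nodes of a tight group are
reachable by at most $\Delta$ edges from the topmost node on its part of the tour. An index with
$M$ nodes thus has at most $M2^{(\Delta+1)\beta}$ node sets that can be tight groups. By
Lemma~\ref{lem:serve} each is used by at most $8\beta^4$ queries. Summing over the heavy queries,
\[
8\beta^4\cdot M2^{(\Delta+1)\beta}\ \ge\ \kappa\cdot\frac{n}{4q}\cdot\frac1{8\beta} .
\]
Since $\beta$ and $\Delta$ are constants, $M=\Omega(n\kappa/q)$. \qed
\end{proof}

It remains to choose $q$ for an arbitrary set of strides. For queries of length two we take
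$q=1$. For $\ell\ge\lg^2n$, the interval $[\ell,2\ell]$ contains $\Omega(\ell/\lg\ell)$ primes,
and a stride is divisible by at most $\lg n/\lg\ell$ of them. Hence one of these primes divides
at most half of the strides. We take it as $q$ and keep the other strides.

\begin{theorem}\label{thm:lower}
Fix $0<\varepsilon<1/2$ and a set $K$ of $\kappa$ strides. Consider pointer machine indexes that
report the occurrences with a given stride of $K$ in $O(mn^\varepsilon+\occ)$ time, for texts over
$\lceil n^{\varepsilon/4}\rceil+1$ letters. In the worst case:
\begin{enumerate}
\item If $\lg^2n\le\ell\le n^{1/2-\varepsilon}$ and all strides are at most $n/(4\ell)$, an index
for the queries of length at least $\ell$ needs $\Omega(n\kappa/\ell)$ space.
\item If all strides are at most $n/2$, an index for the queries of length two needs
$\Omega(n\kappa)$ space. For $K=\{1,2,4,\ldots,p\}$ this is $\Omega(n\lg p)$.
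\end{enumerate}
\end{theorem}

\section{Conclusion}

We have studied the cost of indexing many interleavings of one text. For queries of length at
least $\ell$, any $\sqrt{\ell}$ strides can be indexed in near-linear randomized time. This lowers
the time for counting equidistant occurrences to $\Ot(n+n^2/m^{3/2})$, which is a gain once $m$
and $n/m$ exceed a fixed power of $\lg n$. On a pointer machine, in the range of
Theorem~\ref{thm:lower}, every stride needs its own space. That bound concerns strided queries
with constant time per occurrence, and does not apply to the ordinary parallel queries for which
the interleaved trees were introduced.

We do not know whether the construction time can be reduced to $\Ot(n+n\kappa/\ell)$, the size of
the text plus the index. Our bound balances $N/h$ block fingerprints against $h$ characters read
at each of about $N/\ell$ places. Cadences avoid the second cost because they span whole
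subsequences. It is also open whether Corollary~\ref{cor:match} can be made deterministic, and
whether the strides can share space on the word RAM without slowing down the query.

\begin{thebibliography}{99}
\bibitem{AABHBB} Afek, Y., Alon, N., Barad, O., Hornstein, E., Barkai, N., Bar-Joseph, Z.: A
biological solution to a fundamental distributed computing problem. Science 331 (2011)
\bibitem{AAGL} Amir, A., Apostolico, A., Gagie, T., Landau, G.M.: String cadences. Theor. Comput.
Sci. 698, 4--8 (2017)
\bibitem{ALP} Ayad, L.A.K., Loukides, G., Pissis, S.P.: Text indexing for long patterns using
locally consistent anchors. arXiv:2407.11819 (2024)
\bibitem{BCKO} de Berg, M., Cheong, O., van Kreveld, M., Overmars, M.: Computational Geometry:
Algorithms and Applications, 3rd edn. Springer (2008)
\bibitem{BM} Borodin, A., Moenck, R.: Fast modular transforms. J. Comput. Syst. Sci. 8 (1974)
\bibitem{BK} Burkhardt, S., K\"arkk\"ainen, J.: Fast lightweight suffix array construction and
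checking. In: CPM (2003)
\bibitem{C} Chazelle, B.: Lower bounds for orthogonal range searching: I. The reporting case.
J. ACM 37 (1990)
\bibitem{CF} Christiansen, A.R., Farach-Colton, M.: Parallel lookups in string indexes. In: SPIRE
(2016)
\bibitem{E} Erickson, J.: Finding longest arithmetic progressions. Manuscript (1999)
\bibitem{FW} Fine, N.J., Wilf, H.S.: Uniqueness theorems for periodic functions. Proc. Amer. Math.
Soc. 16 (1965)
\bibitem{FKK} Fischer, J., K\"oppl, D., Kurpicz, F.: On the benefit of merging suffix array
intervals for parallel pattern matching. In: CPM (2016). arXiv:1606.02465
\bibitem{FKS} Fredman, M.L., Koml\'os, J., Szemer\'edi, E.: Storing a sparse table with $O(1)$
worst case access time. J. ACM 31 (1984)
\bibitem{FNIBTS} Funakoshi, M., Nakashima, Y., Inenaga, S., Bannai, H., Takeda, M., Shinohara, A.:
Detecting $k$-(sub-)cadences and equidistant subsequence occurrences. In: CPM (2020).
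arXiv:2002.06796
\bibitem{FP} Funakoshi, M., Pape-Lange, J.: Non-rectangular convolutions and (sub-)cadences with
three elements. In: STACS (2020). arXiv:1910.11564
\bibitem{GG} von zur Gathen, J., Gerhard, J.: Modern Computer Algebra, 3rd edn. Cambridge
University Press (2013)
\bibitem{JB} Jekovec, M., Brodnik, A.: Parallel query in the suffix tree. arXiv:1509.06167 (2015)
\bibitem{JN} Jin, C., Nogler, J.: Quantum speed-ups for string synchronizing sets, longest common
substring, and $k$-mismatch matching. In: SODA (2023)
\bibitem{KR} Karp, R.M., Rabin, M.O.: Efficient randomized pattern-matching algorithms. IBM J. Res.
Dev. 31 (1987)
\bibitem{KK} Kempa, D., Kociumaka, T.: String synchronizing sets: sublinear-time BWT construction
and optimal LCE data structure. In: STOC (2019)
\bibitem{KMP} Knuth, D.E., Morris, J.H., Pratt, V.R.: Fast pattern matching in strings. SIAM J.
Comput. 6 (1977)
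\bibitem{LP} Loukides, G., Pissis, S.P.: Bidirectional string anchors: a new string sampling
mechanism. In: ESA (2021)
\bibitem{MM} Manber, U., Myers, G.: Suffix arrays: a new method for on-line string searches. SIAM
J. Comput. 22 (1993)
\end{thebibliography}

\end{document}
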